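\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{One Large Summand: A Short Proof For Symmetric\\
Power-Like Densities Of Index Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent identically distributed symmetric random variables whose
density is of order $|u|^{-1-\al}$ at infinity, with $0<\al<2$. Pinelis proved
that a large deviation of their sum is, with conditional probability tending
to~$1$, the work of a single summand. We give a short self-contained proof,
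based on one exponential Markov bound with truncation at the deviation level
itself. His conditions on the size of the other summands are replaced by one
weaker condition, which is also necessary when there are at least two summands.
\end{abstract}

\section{Introduction, statement, and discussion.}\label{intro}

Throughout, $X_1,X_2,\dots$ are independent copies of a real random variable
$X$, and
\[
S_n:=X_1+\dots+X_n,\qquad M_n:=\max_{1\le i\le n}|X_i|.
\]
Empty sums and empty maxima are $0$.

The comparison of the tails of $S_n$ and $M_n$ for summands attracted to a
non-normal stable law goes back to Heyde \cite{heyde}. It has been extended in
many directions; see \cite{nagaev,pin85,cline-hsing,dds,berger}. The
conditional law of the summands, given a large deviation of the sum, is studied
in \cite{armendariz,vogel,bby}.

For symmetric summands with a power-like density, which need not be attracted
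to any stable law, Pinelis \cite[Theorem~1]{pin22} showed that nearly all of
the probability of a large deviation $\{S_n>x\}$ is carried by the event
\[
B:=\{S_n>x\}\cap\bigcup_{i=1}^n
\Big\{X_i>x,\ |S_n-X_i|\le bx,\ \max_{j\le n,\,j\ne i}|X_j|\le cx\Big\}.
\]
His conditions on $n$, $x$, and $b,c\in(0,1)$ are
\begin{equation}\label{eq:old}
nx^{-\al}\to0,\qquad nx^{-\al}=o(c^{2\al}),\qquad nx^{-\al}=o(b^2c^{\al-2}).
\end{equation}
Our purpose is to give a short proof of that theorem, in the following
stronger form.

\begin{theorem}\label{th}
Fix $\al\in(0,2)$, and let $X$ be symmetric, with a density $f$ satisfying
\begin{equation}\label{eq:f}
f(u)\asymp u^{-1-\al}\qquad(u\to\infty).
\end{equation}
If the integer $n\ge1$ and the numbers $x>0$ and $b,c\in(0,1)$ vary so that
\begin{equation}\label{eq:new}
nx^{-\al}=o\big(\min(b,c)^\al\big),
\end{equation}
then
\begin{equation}\label{eq:sim}
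\P(S_n>x)\sim\P(B).
\end{equation}
\end{theorem}

The sign $\sim$ means that the ratio of the two sides tends to $1$, and
$\asymp$ means that this ratio eventually lies between two positive constants.
The number $n$ need not tend to infinity.

Condition \eqref{eq:new} cannot be weakened further:

\begin{proposition}\label{prop}
Let $X$ be as in Theorem~\ref{th}, and let $n\ge2$, $x>0$, and $b,c\in(0,1)$
vary so that $nx^{-\al}\to0$. Then \eqref{eq:sim} implies \eqref{eq:new}.
\end{proposition}

\begin{remark}\label{rem:contains}
Theorem~\ref{th} contains the theorem of \cite{pin22}, because \eqref{eq:old}
implies \eqref{eq:new}. When $c\le b$, this follows from $c^{2\al}\le c^\al$.
When $b<c$, it follows from $b^2c^{\al-2}\le b^\al$. \qed
\end{remark}

\begin{remark}\label{rem:earlier}
The difficulty is to rule out that $S_n$ exceeds $x$ although no summand does.
The usual arguments do this by truncating below $x$. In \cite{pin22} the
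cutoff is $cx$. The event $\{S_n>x\}$ is divided into five parts, one of which
leads to an integral that is estimated separately on three ranges. The
classical second-moment argument, as in \cite{heyde}, uses a low cutoff and a
second one at $(1-\delta)x$, and needs a separate bound for two large summands.
The exponential inequalities of Fuk and Nagaev \cite{fuk-nagaev,nagaev} bound
$\P(S_n>x,\,M_n\le\gamma x)$ by a multiple of $(nx^{-\al})^{1/\gamma}$; cf.\
\cite[Theorem~5.1]{berger}. This bound is negligible compared with $nx^{-\al}$
only for $\gamma<1$, so one again cuts at $(1-\delta)x$; cf.\
\cite[\S4.3]{vogel}. In the last two approaches one then has to compare
$\P(X>(1-\delta)x)$ with $\P(X>x)$ and let $\delta$ tend to $0$. \qed
\end{remark}

\begin{remark}\label{rem:idea}
We cut at $x$ itself. By \eqref{eq:f}, the $k$th moment of the truncated and
rescaled summand carries a factor $1/(k+1)$. In the exponential moment with
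parameter $\la$, this becomes a factor $1/\la$, which is the gain missing at
$\gamma=1$. There is then no auxiliary cutoff to choose, no estimate for two
large summands or for one of intermediate size, and no second passage to the
limit. The same lemma, used at the level $\min(b,c)x$, also controls the other
$n-1$ summands.

Applying the exponential Markov inequality to truncated summands is the method
of \cite{fuk-nagaev}, and the lower bound by disjoint events is standard (see,
e.g., \cite[\S4]{dds}). The conclusion of Lemma~\ref{lem} below is a form of
the known comparison of sums with maxima, treated much more generally in
\cite{pin85,cline-hsing}. What this note adds is the brief derivation of that
lemma and the direct passage from it to \eqref{eq:sim}. No result of the cited
papers is used in the proofs. \qed
\end{remark}

\section{Proofs.}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th}]
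We need one lemma.

\begin{lemma}\label{lem}
Let $X$ be as in Theorem~\ref{th}. If $n\ge1$ and $t>0$ vary so that
$\ep:=nt^{-\al}\to0$, then, uniformly in $0\le m\le n$,
\[
\P(S_m>t,\ M_m\le t)=o(\ep).
\]
\end{lemma}

\begin{proof}
Fix $A,C>0$ such that $f(u)\le Cu^{-1-\al}$ for $u\ge A$. Since
$t^{-\al}\le\ep\to0$, we may assume that $t\ge2A$ and $\ep<1/e$. Put
$Y_i:=X_i/t$ if $|X_i|\le t$, and $Y_i:=0$ otherwise. By symmetry,
$\E Y_1=0$. For every integer $k\ge2$,
\[
\E|Y_1|^k\le\Big(\frac At\Big)^k+\frac{2C}{t^k}\int_0^t u^{k-1-\al}\,du
\le\Big(\frac{(2A)^\al}{2^k}+\frac{2C}{k-\al}\Big)t^{-\al}
\le\frac{Kt^{-\al}}{k+1},
\]
where $K:=(2A)^\al+6C/(2-\al)$. Hence, for $\la>0$,
\[
\E e^{\la Y_1}\le1+Kt^{-\al}\sum_{k\ge2}\frac{\la^k}{(k+1)!}
\le\exp\big(Kt^{-\al}e^\la/\la\big),
\]
and Markov's inequality gives
\[
\P(S_m>t,\ M_m\le t)\le\P(Y_1+\dots+Y_m>1)
\le e^{-\la}\exp\big(K\ep e^\la/\la\big).
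\]
Choose $\la>1$ with $\la e^{-\la}=\ep$. The last bound then equals
$e^K\ep/\la$, and $\la\to\infty$ as $\ep\to0$.
\end{proof}

Returning to the theorem, put $t:=\min(b,c)x$. By \eqref{eq:new},
$nx^{-\al}\le nt^{-\al}\to0$; in particular, $x>t\to\infty$. By \eqref{eq:f},
\begin{equation}\label{eq:tail}
\P(|X|>u)=2\P(X>u)\asymp u^{-\al}\qquad(u\to\infty).
\end{equation}
For each $i\le n$, the event
\[
H_i:=\Big\{|S_n-X_i|\le t,\ \max_{j\le n,\,j\ne i}|X_j|\le t\Big\}
\]
is independent of $X_i$. By symmetry, \eqref{eq:tail}, and Lemma~\ref{lem},
\[
q:=1-\P(H_i)\le n\P(|X|>t)+2\P(S_{n-1}>t,\ M_{n-1}\le t)\to0.
\]

Suppose that $S_n>x$, $|X_i|>x$, and $H_i$ occurs. Then $X_i>x-t>0$, so that
$X_i>x$ and $B$ occurs. Thus, on $\{S_n>x\}\setminus B$, either $M_n\le x$, or
there is an $i$ for which $|X_i|>x$ and $H_i$ fails. By Lemma~\ref{lem} at the
level $x$ and by \eqref{eq:tail},
\begin{equation}\label{eq:upper}
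\begin{aligned}
0\le\P(S_n>x)-\P(B)&\le\P(S_n>x,\ M_n\le x)+n\P(|X|>x)\,q\\
&=o(nx^{-\al}).
\end{aligned}
\end{equation}

On the other hand, the $n$ events $\{X_i>x\}\cap H_i\cap\{S_n-X_i\ge0\}$ are
contained in $B$, and they are disjoint because $t<x$. By symmetry,
$\P(H_i,\ S_n-X_i\ge0)\ge\frac12\P(H_i)$. Therefore
\begin{equation}\label{eq:lower}
\P(B)\ge n\P(X>x)\,\frac{1-q}2\asymp nx^{-\al}.
\end{equation}
Dividing \eqref{eq:upper} by $\P(B)$ and using \eqref{eq:lower}, we obtain
\eqref{eq:sim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Again put $t:=\min(b,c)x$, and let $r:=\P(t<M_{n-1}\le x)$. Given
$|X_1|,\dots,|X_{n-1}|$, the signs of $X_1,\dots,X_{n-1}$ are independent and
fair. So, with conditional probability at least $1/4$, the largest of these
summands in absolute value is positive and the others have a nonnegative sum.
In that case $S_{n-1}\ge M_{n-1}$. Hence the event
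\[
\{X_n>x,\ t<M_{n-1}\le x,\ S_{n-1}>t\}
\]
has probability at least $\P(X>x)\,r/4$. On this event $S_n>x$, but $B$ fails,
since $X_n$ is the only summand above $x$ and $t$ equals $bx$ or $cx$. Letting
each summand in turn play the role of $X_n$, we get $n$ disjoint events, so
that
\[
\P(S_n>x)-\P(B)\ge\frac r4\,n\P(X>x)\ge\frac r4\,\P(B).
\]
Thus \eqref{eq:sim} forces $r\to0$. By \eqref{eq:tail} and the assumption
$nx^{-\al}\to0$,
\[
1-e^{-(n-1)\P(|X|>t)}\le\P(M_{n-1}>t)\le r+n\P(|X|>x)\to0.
\]
As $n\le2(n-1)$, it follows that $n\P(|X|>t)\to0$. Since $X$ is unbounded,
this implies $t\to\infty$. Now \eqref{eq:tail} gives $nt^{-\al}\to0$, which is
\eqref{eq:new}.
\end{proof}

\end{document}
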